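# A Short Proof of Beran's Theorem on Estimating Multivariate Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic $p$-variate trend is observed at $n$ points with independent Gaussian errors, where $p$ is fixed and $n\to\infty$. The error covariance has an independent estimator that is consistent in a moment sense. Beran found the limiting loss of an adaptive affine shrinkage estimator, uniformly over bounded signal-to-noise ratios, and deduced its asymptotic minimaxity from Pinsker's theorem. We obtain both conclusions from one quadratic expression for the loss. The limiting loss follows by continuity, and the minimax lower bound by a single reflection. Neither Pinsker's theorem nor the theory of estimated-risk minimization is used. The proof covers every compact set of signal-to-noise matrices. It also shows that Beran's closed form for the minimax risk needs an ordering condition, which holds when his weights are nondecreasing.

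*AMS classification:* 62H12, 62C20, 62J05

*Keywords and phrases:* affine shrinkage, deterministic trend, asymptotic minimax, Pinsker bound, orthogonal invariance, Efron-Morris estimator.

**1. Introduction.** Shrinking a noisy multivariate series toward zero can reduce its risk as an estimator of trend. Beran [2] determined the possible asymptotic reduction and gave an estimator that achieves it. This paper supplies a short, self-contained proof of his result.

The data form an $n\times p$ matrix $X$ with unknown mean $\Xi$. Its rows are independent Gaussian vectors with a common positive definite covariance matrix $\Sigma$. Throughout, $p$ and $\Sigma$ are fixed and $n>p$. Write $|\cdot|$ for the Frobenius norm and $I$ for the $p\times p$ identity. The loss and the signal-to-noise matrix are

$$
L_n(\hat\Xi)=(np)^{-1}|(\hat\Xi-\Xi)\Sigma^{-1/2}|^2,\qquad W=n^{-1}\Sigma^{-1/2}\Xi'\Xi\,\Sigma^{-1/2}. \tag{1.1}
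$$

The risk is $R_n(\hat\Xi)=\mathrm E L_n(\hat\Xi)$, and $\lambda_1(W)\ge\dots\ge\lambda_p(W)$ are the eigenvalues of $W$. A supremum indexed by a condition on $W$ runs over all $\Xi$ that satisfy the condition.

Let $f(\lambda)=\lambda_+/(1+\lambda_+)$, and apply $f$ to a symmetric matrix through its eigenvalues. Given a positive definite estimator $\hat\Sigma$ of $\Sigma$, put

$$
\hat W=n^{-1}\hat\Sigma^{-1/2}X'X\hat\Sigma^{-1/2}-I,\qquad \hat\Xi(A,\hat\Sigma)=X\hat\Sigma^{-1/2}A\hat\Sigma^{1/2}. \tag{1.2}
$$

With $\hat A=f(\hat W)$ and $\tilde A=f(W)$, Beran's adaptive estimator and its oracle counterpart are

$$
\hat\Xi_A=\hat\Xi(\hat A,\hat\Sigma),\qquad \tilde\Xi=\hat\Xi(\tilde A,\Sigma). \tag{1.3}
$$

His result assumes that $\hat\Sigma$ is independent of $X$ and consistent in a sense recalled in Section 3. It has two parts. First, the loss of $\hat\Xi_A$ approaches

$$
\tau(W)=p^{-1}\operatorname{tr}f(W)=1-p^{-1}\operatorname{tr}[(I+W)^{-1}] \tag{1.4}
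$$

in mean, uniformly over $\lambda_1(W)\le r$. By comparison, the least squares estimator $X$ has risk $1$. Second, on certain sets defined by the eigenvalues of $W$, no estimator has a smaller limiting maximum risk.

The proof in [2] quotes Pinsker's theorem [9] for the second part. For the first, it shows that $\hat A$ minimizes an estimated risk, proves that estimate uniformly consistent, and compares minimizers. For known $\Sigma$, Matsuda [8] proved an oracle inequality for the related Efron-Morris estimator [6], starting from its exact risk formula, and extended Pinsker's theorem to multivariate ellipsoids.

The symmetry we use in place of Pinsker's theorem is old. For $p=1$, Stein [12] considered rotation-equivariant estimators, which lie on the line through the data. Brown and Zhao [5] describe the geometry, and Beran [1], [3] developed it into asymptotic optimality results. For matrices, Shabalin and Nobel [11] used reflections to find the form of equivariant estimators and bounded their loss below by that of a projection. Pourkamali and Macris [10] applied such reasoning to posterior means. Our contribution is to use these ideas to reduce both parts of Beran's result to the convergence of two $p\times p$ matrices.

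Section 2 states the lower bound, Section 3 treats adaptation, and Section 4 passes to the linear model. The proofs are in Section 5. All references to statements in [2], including the correction in Section 2, concern its July 1998 version.

**2. Asymptotic Minimax Bound.** Put $Z=X\Sigma^{-1/2}$ and $H=\Xi\Sigma^{-1/2}$. Then $G=Z-H$ has independent standard normal entries and $W=n^{-1}H'H$. The two matrices just mentioned are

$$
S=n^{-1}Z'Z,\qquad C=n^{-1}Z'H.
$$

We need two facts about them.

First, suppose that $\hat\Xi\Sigma^{-1/2}=ZM$ for some $p\times p$ matrix $M$, which may be random. Expanding the square gives

$$
pL_n(\hat\Xi)=n^{-1}|ZM-H|^2=\operatorname{tr}(M'SM-2M'C+W). \tag{2.1}
$$

Second, $C=W+n^{-1}G'H$ and $S=W+n^{-1}(G'H+H'G+G'G)$. Summing the variances of the entries gives $\mathrm E|n^{-1}G'H|^2=p\operatorname{tr}W/n$ and $\mathrm E|n^{-1}G'G-I|^2=p(p+1)/n$. Hence, uniformly over $\lambda_1(W)\le r$,

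$$
\mathrm E|S-(I+W)|^2+\mathrm E|C-W|^2=O(n^{-1}). \tag{2.2}
$$

In every infimum over estimators below, $\hat\Xi$ may depend on $X$, on $\Sigma$, and on auxiliary data that are independent of $X$ and have a law free of $\Xi$.

**Theorem 2.1.** *For every positive semidefinite $p\times p$ matrix $W_0$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\Xi}\ \sup_{W=W_0}R_n(\hat\Xi)\ \ge\ \tau(W_0). \tag{2.3}
$$

The parameter sets in [2] are indexed by $r>0$ and by weights $b_1,\dots,b_p\in[1,\infty]$, which we take to be not all infinite. With the convention $\infty\cdot0=0$, define

$$
D(r,b)=\Big\{\Xi:\ p^{-1}\sum_j b_j\lambda_j(W)\le r\Big\},\qquad \nu(r,b)=\max_{\Xi\in D(r,b)}\tau(W). \tag{2.4}
$$

Because $n>p$, every positive semidefinite matrix occurs as $W$. The maximum in (2.4) is therefore taken over a compact set of matrices that does not depend on $n$.

Pinsker's constant for these weights is

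$$
\nu_0(r,b)=p^{-1}\sum_j f(\ell_j),\qquad \ell_j=[(\mu b_j)^{-1/2}-1]_+, \tag{2.5}
$$

where $\mu>0$ is the unique solution of $p^{-1}\sum_j b_j\ell_j=r$.

**Lemma 2.2.** *We have $\nu(r,b)\le\nu_0(r,b)$, with equality if and only if $\ell_1\ge\dots\ge\ell_p$. In particular, equality holds when $b_1\le\dots\le b_p$.*

In [2], the limiting minimax risk on $D(r,b)$ is given as $\nu_0(r,b)$ for every $b$. That statement is false without an ordering condition. For example, take $p=2$, $b=(4,1)$ and $r=1/2$. Then $\mu=1/4$, $\ell=(0,1)$ and $\nu_0=1/4$. Yet on $D(r,b)$ the zero estimator has risk

$$
(\lambda_1+\lambda_2)/2\le(4\lambda_1+\lambda_2)/5\le1/5.
$$

We will show that the limit is $\nu(r,b)$ for every $b$. This proves the formula in [2] in all cases where it is true.

**3. Adaptive Estimation.** Let $\mathcal A$ be the compact set of symmetric $p\times p$ matrices with spectrum in $[0,1]$. For $A\in\mathcal A$, put

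$$
\rho(A,W)=p^{-1}\operatorname{tr}[A^2+(I-A)^2W],\qquad \hat\rho(A)=\rho(A,\hat W). \tag{3.1}
$$

Taking expectations in (2.1) shows that $\rho(A,W)$ is the risk of $\hat\Xi(A,\Sigma)$. Diagonalizing $W$ shows that $\rho(\tilde A,W)=\tau(W)$.

The following assumption is Beran's Condition C with the last of its three moment requirements omitted. It holds trivially when $\hat\Sigma=\Sigma$.

**Condition C₀.** *The estimator $\hat\Sigma$ is independent of $X$. With*

$$
K=\Sigma^{-1/2}\hat\Sigma^{1/2},\qquad J=|K^{-1}-I|^2+|K^{-1}|^2|K-I|^2,
$$

*we have $\sup_{\lambda_1(W)\le r}\mathrm EJ\to0$ as $n\to\infty$, for every $r>0$.*

The next theorem contains Theorems 3.1 and 3.2 of [2].

**Theorem 3.1.** *Assume Condition C₀, and let $\Delta$ be any of the five quantities*

$$
|L_n(\hat\Xi_A)-\tau(W)|,\qquad |L_n(\tilde\Xi)-\tau(W)|,\qquad |\hat\rho(\hat A)-\tau(W)|,
$$

$$
\sup_{A\in\mathcal A}|L_n(\hat\Xi(A,\hat\Sigma))-\rho(A,W)|,\qquad \sup_{A\in\mathcal A}|\hat\rho(A)-\rho(A,W)|.
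$$

*Then, for every $r>0$,*

$$
\lim_{n\to\infty}\ \sup_{\lambda_1(W)\le r}\mathrm E\Delta=0. \tag{3.2}
$$

**Corollary 3.2.** *Assume Condition C₀, and let $\mathcal W$ be a nonempty compact set of positive semidefinite matrices. The risks of $\hat\Xi_A$ and $\tilde\Xi$ both differ from $\tau(W)$ by $o(1)$, uniformly over $W\in\mathcal W$. Moreover,*

$$
\lim_{n\to\infty}\inf_{\hat\Xi}\sup_{W\in\mathcal W}R_n(\hat\Xi)
=\lim_{n\to\infty}\sup_{W\in\mathcal W}R_n(\hat\Xi_A)
=\lim_{n\to\infty}\sup_{W\in\mathcal W}R_n(\tilde\Xi)
=\max_{W\in\mathcal W}\tau(W). \tag{3.3}
$$

*On $D(r,b)$ the common value is $\nu(r,b)$. It equals $\nu_0(r,b)$ exactly when $\ell_1\ge\dots\ge\ell_p$.*

Indeed, (3.2) gives the first assertion, and hence the last two limits in (3.3). Its special case $\hat\Sigma=\Sigma$ bounds the minimax risk above by $\max_{\mathcal W}\tau+o(1)$. Theorem 2.1, applied at a maximizer of $\tau$, gives the matching lower bound. The final assertion is Lemma 2.2.

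The corollary contains (2.13) and Corollaries 2.2 and 3.3 of [2], with the constant corrected. The following remarks recover side results of that paper. They are checked at the end of Section 5 and are not used in proving the statements above.

a) Almost surely, $\hat A$ is the unique minimizer of $\hat\rho$ on $\mathcal A$. Thus the two definitions of $\hat\Xi_A$ in [2] agree.

b) Let $A^*$ have the eigenvectors of $W$, with $f(\ell_j)$ in place of the eigenvalue $\lambda_j(W)$. If $\ell_1\ge\dots\ge\ell_p$, the maximum risk of $\hat\Xi(A^*,\Sigma)$ on $D(r,b)$ is $\nu_0(r,b)$. On the ellipsoid with fixed axes $p^{-1}\sum_j b_jW_{jj}\le r$, the value in (3.3) is $\nu_0(r,b)$ with no ordering condition.

c) Suppose that $\hat\Sigma$ is independent of $X$ and $\sup_{\lambda_1(W)\le r}\mathrm E|\hat\Sigma-\Sigma|^2\to0$. Then (3.2) also holds for $\Delta=|L_n(\hat\Xi)-\tau(W)|$, where $\hat\Xi$ is either $\hat\Xi_B=X-nX(X'X)^{-1}\hat\Sigma$ or the extended Efron-Morris estimator [4] as given in [2],

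$$
\hat\Xi_{EM}=\hat\Xi_B+X\big[(p+1)(X'X)^{-1}-(p-1)I/\operatorname{tr}(X'X)\big]\hat\Sigma .
$$

**4. Application to the Linear Model.** Let the $m\times p$ matrix $Y$ have independent Gaussian rows with covariance $\Sigma$. Suppose that the columns of $\Theta=\mathrm EY$ lie in a known subspace of dimension $n$, and put $k=m-n$. The loss is $(np)^{-1}|(\hat\Theta-\Theta)\Sigma^{-1/2}|^2$.

Following [2], choose an orthogonal matrix $(N\,|\,\bar N)$ such that the columns of $N$ span the subspace. Set

$$
X=N'Y,\qquad \Xi=N'\Theta,\qquad \hat\Sigma=k^{-1}Y'\bar N\bar N'Y. \tag{4.1}
$$

Projecting $\hat\Theta$ on the subspace cannot increase its loss, and $N\hat\Xi$ has loss $L_n(\hat\Xi)$. The residual matrix $\bar N'Y$ is auxiliary data of the kind allowed in Section 2.

To check Condition C₀, note that $V=KK'$ is $k^{-1}$ times a Wishart$(I,k)$ matrix. The diagonal entries of $V$ and $V^{-1}$ are therefore distributed as $\chi^2_k/k$ and $k/\chi^2_{k-p+1}$, respectively [7, Section 3.4]. Thus $|K|^2=\operatorname{tr}V$ and $|K^{-1}|^2=\operatorname{tr}V^{-1}$ have bounded fourth moments for large $k$, and $\mathrm EJ^2$ is bounded. Since $J\to0$ in probability as $k\to\infty$, it follows that $\mathrm EJ\to0$. Corollary 3.2 now gives

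**Corollary 4.1.** *As $\min(n,m-n)\to\infty$, both the minimax risk and the maximum risk of $N\hat\Xi_A$ over $\{N\Xi:\Xi\in D(r,b)\}$ tend to $\nu(r,b)$.*

**5. Details of the Argument.** Both theorems follow from (2.1) and (2.2).

**Proof of Theorem 2.1.** Fix $H_0$ with $H_0'H_0=nW_0$. Take as prior $\pi$ the law of $H=UH_0$, where $U$ is uniformly distributed on the $n\times n$ orthogonal matrices. Every such $H$ has $W=W_0$. The maximum risk in (2.3) is therefore at least the Bayes risk, which is attained by the posterior mean

$$
\delta(z)=\frac{\int h\,e^{-|z-h|^2/2}\,\pi(dh)}{\int e^{-|z-h|^2/2}\,\pi(dh)}. \tag{5.1}
$$

Auxiliary data do not alter the posterior.

Let $Q$ be the reflection of $\mathbb R^n$ that fixes the column space of $z$ and reverses its orthogonal complement. The substitution $h\mapsto Qh$ preserves both $\pi$ and $|z-h|$, so $Q\delta(z)=\delta(z)$. The columns of $\delta(z)$ thus lie in the column space of $z$. In other words, $\delta(Z)=ZM$ for some $M$, and (2.1) applies to the Bayes estimator.

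Almost surely $S$ is invertible, and (2.1) is smallest at $M=S^{-1}C$. Hence

$$
\inf_{\hat\Xi}\sup_{W=W_0}R_n(\hat\Xi)\ \ge\ p^{-1}\,\mathrm E\operatorname{tr}(W_0-C'S^{-1}C), \tag{5.2}
$$

where the expectation includes the prior. The trace is nonnegative, being a value of (2.1). By (2.2), which holds uniformly on the support of $\pi$, it converges in probability to

$$
\operatorname{tr}[W_0-W_0(I+W_0)^{-1}W_0]=p\,\tau(W_0).
$$

Fatou's lemma gives (2.3). ∎

**Proof of Theorem 3.1.** All limits and bounds in this proof are uniform over $\lambda_1(W)\le r$. By (1.2),

$$
\hat W=K^{-1}S(K^{-1})'-I,\qquad \hat\Xi(A,\hat\Sigma)\Sigma^{-1/2}=ZM\quad\text{with}\quad M=(K^{-1})'AK'. \tag{5.3}
$$

The map $f$ is continuous on symmetric matrices, by uniform polynomial approximation on bounded intervals. Taking a supremum over the compact set $\mathcal A$ preserves continuity. So (2.1) and (5.3) express each $\Delta$ as a continuous function of $(S,C,K,W)$ that does not involve $n$.

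At a point $(I+W,W,I,W)$ we have $\hat W=W$, $\hat A=\tilde A$ and $M=A$, and the trace in (2.1) equals $p\rho(A,W)$. Hence $\Delta$ vanishes there. Those points with $W$ positive semidefinite and $\lambda_1(W)\le r$ form a compact set. By (2.2) and Condition C₀, the distance from $(S,C,K,W)$ to this set tends to zero in probability. Therefore $\Delta\to0$ in probability.

It remains to pass to expectations. For every $A\in\mathcal A$,

$$
n^{-1}|ZM-H|^2\le2|M|^2\operatorname{tr}S+2pr,\qquad |M|\le|K^{-1}||K|,\qquad |\hat\rho(A)|\le1+|K^{-1}|^2\operatorname{tr}S,
$$

while $\rho(A,W)$ and $\tau(W)$ lie in $[0,1+r]$. By the triangle inequality, both $|K^{-1}|^2$ and $|K^{-1}|^2|K|^2$ are at most $6p^2(1+J)$. Consequently

$$
\Delta\le T(1+J),\qquad T=c\,(1+\operatorname{tr}S), \tag{5.4}
$$

where $c$ depends only on $p$ and $r$. The variable $T$ is independent of $J$, and $\mathrm ET^2$ is bounded by (2.2). For every $\varepsilon>0$, the Cauchy-Schwarz inequality now gives

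$$
\mathrm E\Delta\le\varepsilon+\{\mathrm ET^2\cdot \mathrm P(\Delta>\varepsilon)\}^{1/2}+\mathrm ET\cdot\mathrm EJ=\varepsilon+o(1).
$$

This proves (3.2). ∎

**Proof of Lemma 2.2.** This is the usual calculation behind Pinsker's constant. Put $g_j=f(\ell_j)$, so that $(1-g_j)^2=\min(1,\mu b_j)$. For $w\ge0$,

$$
f(w)\ \le\ f(w)+(1+w)\{g_j-f(w)\}^2\ =\ g_j^2+(1-g_j)^2w\ \le\ g_j^2+\mu b_jw. \tag{5.5}
$$

Equality holds throughout if and only if $w=\ell_j$. Averaging over $j$ with $w=\ell_j$ gives $\nu_0=p^{-1}\sum_jg_j^2+\mu r$. Averaging with $w=\lambda_j(W)$ then gives $\tau(W)\le\nu_0$ on $D(r,b)$, with equality exactly when $\lambda_j(W)=\ell_j$ for all $j$. Such a $W$ exists if and only if $\ell_1\ge\dots\ge\ell_p$. ∎

This completes the proof of the main results.

**Verification of the remarks in Section 3.**

a) Let $\hat\gamma_j$ be orthonormal eigenvectors of $\hat W$, with eigenvalues $\hat\lambda_j$. Almost surely $\hat\lambda_j>-1$. For $A\in\mathcal A$, put $a_j=\hat\gamma_j'A\hat\gamma_j\ge0$. Then

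$$
p\hat\rho(A)=\sum_j\big\{(1+\hat\lambda_j)|A\hat\gamma_j|^2-2\hat\lambda_ja_j+\hat\lambda_j\big\}.
$$

Since $|A\hat\gamma_j|^2\ge a_j^2$, the $j$th term is smallest exactly when $A\hat\gamma_j=f(\hat\lambda_j)\hat\gamma_j$.

b) Averaging (5.5) gives $\tau(W)\le\rho(A^*,W)\le\nu_0$ on $D(r,b)$, so the first claim follows from Lemma 2.2. For the second, $f$ is concave on $[0,\infty)$, and Jensen's inequality gives $f(W)_{jj}\le f(W_{jj})$. Averaging (5.5) with $w=W_{jj}$ then gives $\tau(W)\le\nu_0$ on the ellipsoid. Equality holds at $W=\operatorname{diag}\{\ell_j\}$.

c) Put $V=KK'$. The estimator $\hat\Xi_B$ corresponds to $M=I-S^{-1}V$, which is continuous at $(S,V)=(I+W,I)$ and equals $\tilde A$ there. Since $n^{-1}|ZS^{-1}V|^2\le|V|^2\operatorname{tr}S^{-1}$, the bound (5.4) holds with $J=|V-I|^2$ and $T=c(1+\operatorname{tr}S+\operatorname{tr}S^{-1})$.

Project $Z$ on an $(n-p)$-dimensional subspace orthogonal to the columns of $H$. This shows that $nS$ dominates a Wishart$(I,n-p)$ matrix in the semidefinite order. By the chi-squared representation in Section 4, $\mathrm ET^2$ is bounded for large $n$, so the proof of Theorem 3.1 applies to $\hat\Xi_B$. Finally,

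$$
n^{-1}|(\hat\Xi_{EM}-\hat\Xi_B)\Sigma^{-1/2}|^2\le c'n^{-2}|V|^2\operatorname{tr}S^{-1},
$$

where $c'$ depends only on $p$ and $\Sigma$. The right side tends to zero in mean. By the Cauchy-Schwarz inequality, so does the difference of the two losses.

**6. Discussion.** The Bayes estimator (5.1) and the adaptive estimator both have the form $ZM$, so one quadratic describes both losses. Its minimum over $M$ gives the lower bound. The adaptive coefficient approaches the minimizing coefficient, and this gives the upper bound.

Customary proofs of Pinsker's bound use a Gaussian prior, which puts mass outside the parameter set. They must shrink the prior, control the contribution of the escaping mass, and remove the shrinkage in a second limit. The prior used here lies in the parameter set, and its Bayes estimator never has to be evaluated. For the upper bound, continuity of $f$ replaces the matrix minimization lemma, the perturbation expansions and the comparison of minimizers in [2]. Like the results of [2], ours keep $p$ fixed and $W$ bounded.
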